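# The Cost of Doing Without Inhibition in a Morphological Neuron

Claude

*Autonomous unpublished manuscript*

***Abstract*—A morphological neuron has no multiplications and can only approximate the decision of a classical perceptron. If the perceptron's weights are positive, excitatory synapses are enough for this. We ask whether inhibition nevertheless saves synapses when the dendrites are allowed to branch. The number $n$ of inputs is fixed, the inputs range over a box whose interior meets the separating hyperplane, and errors are permitted within distance $\varepsilon$ of that hyperplane. With inhibition, $\Theta(1/\varepsilon)$ synapses are necessary and sufficient for every $n\ge2$. Without it, $O(\varepsilon^{-2-\delta})$ synapses suffice for every $n$ and every $\delta>0$, with an order of branching that does not depend on $\varepsilon$. The exponent 2 is optimal for every $n\ge3$ when the order of branching is bounded, and in the limit of large $n$ when it is unrestricted. With unrestricted branching, the exponent exceeds 1 as soon as $n\ge3$. The results also apply to min–max approximation of averages and give depth bounds for merging networks.**

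***Index Terms*—Dendrite computation, inhibition, lattice algebra, monotone formulas, morphological neural networks, perceptrons.**

## I. Introduction

Ritter and Urcid [1] proved that one morphological neuron with dendrites can recognize any compact set to any accuracy. In their model an input neuron may send both excitatory and inhibitory fibers to the same cell, a feature that they point out is not biological. Some inhibition is unavoidable when the target region is not increasing. The region of a perceptron with positive weights is increasing, however, and can be approximated by excitation alone. This paper asks whether inhibition is of any use in that case.

We count synapses and let the dendrites branch, as real dendrites do. For a fixed number $n$ of inputs and accuracy $\varepsilon$, a tree with inhibition needs about $1/\varepsilon$ synapses. An excitatory tree never needs much more than the square of this number, whatever $n$ is. The square is necessary for $n\ge3$ if the order of branching is bounded. If it is not bounded, the necessary exponent tends to 2 as $n$ grows.

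Section II reviews earlier work. Section III defines the model and gives two examples. Section IV states the theorems, and Section V contains the constructions. Section VI lists what remains open. The lower bounds for excitatory trees are proved in the Appendix.

## II. Lattice Expressions, Sums, and Inhibition

Maragos and Schafer [2] represented an average as a supremum of infinitely many erosions; see also [3]. Discretizing this representation takes $O(\varepsilon^{-(n-1)})$ synapses, and adding the inputs two at a time takes $O(\varepsilon^{-\lceil\log_2n\rceil})$. The best exponent independent of $n$ that we can extract from earlier work comes from Valiant's amplification method [4], which gives $O(\varepsilon^{-3.28})$. We lower this to $2+\delta$, using roundings at several offsets in the spirit of Batcher's odd–even merge [5].

We know of no earlier lower bound for excitatory trees of unrestricted order beyond the trivial $\Omega(1/\varepsilon)$. Bounds for the Boolean majority function do not transfer, because the threshold tests on one real input are nested and cannot be varied independently.

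Negative weights are known to help in other models. They are needed for universality [6]. They reduce the size of threshold networks exponentially in the dimension for a specially chosen monotone function [7], and they help constant-depth majority circuits to add numbers written in binary [8]. In our setting the dimension is fixed and the target is a halfspace.

Our main lower bounds follow the shrinkage method of Subbotovskaya [9] and Håstad [10]. We borrow the device of counting gates whose two inputs both become literals [10], [11], the cutting of a formula into small pieces [12], and the spectral form [13] of Khrapchenko's bound [14]. What is new is the restriction to which we apply them. It fixes no input, and instead narrows the range of every input.

## III. Model of a Branching Dendrite

A *dendritic tree* is either a synapse $r(x_i+w)$ or an expression

$$\tau=p\,(\tau_1\wedge\cdots\wedge\tau_k),$$

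where $r,p\in\{-1,1\}$, $w\in\mathbb R$, and the $\tau_j$ are dendritic trees. The neuron fires when $\tau(\mathbf x)\ge0$. The *size* of the tree is its number of synapses. Its *order* is the largest number of branch points on a path from the soma to a synapse. The neuron of [1] has order two.

By lattice duality, all signs can be pushed to the synapses. This leaves minima and maxima at the branch points. The tree is *excitatory* if every synapse then has sign $+1$.

Write $[P]$ for the truth value of $P$. The firing function of a tree is a formula in $\wedge$, $\vee$ and the tests $[x_i\ge t]$ and $[x_i\le t]$. An excitatory tree uses only tests of the first kind. We identify trees with such formulas. The constants 0 and 1 are allowed free of charge, since they can be eliminated from any nonconstant formula.

Let $Q=[-1,1]^n$ and $\sigma(\mathbf x)=x_1+\cdots+x_n$. A tree has *accuracy* $\varepsilon$ if, on $Q$, it fires whenever $\sigma\ge\varepsilon$ and is silent whenever $\sigma\le-\varepsilon$. For this accuracy, let

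- $I_n(\varepsilon)$ be the least size of any tree;
- $E_n(\varepsilon)$ be the least size of an excitatory tree;
- $E_{n,d}(\varepsilon)$ be the least size of an excitatory tree of order at most $d$.

These quantities are nondecreasing in $n$, since an input can be set to zero. Throughout, $\varepsilon\to0$, and implied constants may depend on $n$.

This covers every perceptron with positive weights $a_i$ on a box whose interior contains a point $\mathbf x^0$ of the separating hyperplane. The substitution $y_i=a_i(x_i-x_i^0)$ preserves tests and places the box between two cubes centered at the origin. It therefore changes $\varepsilon$ only by constant factors.

An *$n$-term sum of range $N$* is a function $[\sigma(\mathbf z)\ge t]$, where each $z_i$ ranges over the integers of an interval of length $N$. If $z_i$ is a nondecreasing, right-continuous step function of the $i$th input, then a test on $z_i$ is a test on that input. The choice $z_i=\lfloor nx_i/\varepsilon\rfloor$, $t=0$ turns a formula for a sum of range $O(1/\varepsilon)$ into a tree of accuracy $\varepsilon$ with the same size and order.

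*Example 1:* For $n=2$, the staircase

$$\bigvee_{|k|\le1+1/\varepsilon}[x_1\ge k\varepsilon]\wedge[x_2\ge-k\varepsilon]$$

has accuracy $\varepsilon$, so $E_2(\varepsilon)=O(1/\varepsilon)$.

Conversely, any tree of accuracy $\varepsilon$ distinguishes $(s,-s-\varepsilon)$ from $(s+2\varepsilon,-s-\varepsilon)$. It therefore has a threshold on $x_1$ in every interval $[s,s+2\varepsilon]\subseteq[-1,1]$. Hence

$$E_n(\varepsilon)\ge I_n(\varepsilon)\ge\lfloor 1/(2\varepsilon)\rfloor\qquad(n\ge2).\tag{1}$$

*Example 2:* For $\mathbf z\in\mathbb Z^3$ and $j=0,1,2$, put

$$m_j=\sum_{i=1}^3\lfloor(z_i+j)/3\rfloor-j .$$

Then $m_0+m_1+m_2=\sigma(\mathbf z)-3$, and each of $m_1-m_0$, $m_2-m_1$, $m_0-m_2$ is at least $-1$. So the $m_j$ either differ by at most one or are three consecutive integers. In both cases their median is the integer nearest to their mean.

It follows that $[\sigma(\mathbf z)\ge3k+2]$ is the majority of the three functions $[m_j\ge k]$, each a sum of one third the range. Other thresholds are reached by translating $z_1$. The majority $(a\wedge b)\vee(c\wedge(a\vee b))$ has five leaves, so recursion gives

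$$E_3(\varepsilon)=O(\varepsilon^{-\log_35}),\qquad\log_35<1.465 .$$

## IV. Computational Cost With and Without Inhibition

With inhibition, the bound (1) is attained in every dimension.

*Theorem 1:* For every $n\ge2$, $I_n(\varepsilon)=\Theta(1/\varepsilon)$. The upper bound is attained by trees of order at most six.

Without inhibition, the exponent is still bounded independently of the dimension.

*Theorem 2:* For every $n\ge2$ and $\delta>0$, there is an order $d$ such that $E_{n,d}(\varepsilon)=O(\varepsilon^{-2-\delta})$.

The next two theorems show that the exponent 2 cannot be lowered.

*Theorem 3:* For $n\ge3$, $d\ge1$ and $0<\varepsilon\le1/2$,

$$E_{n,d}(\varepsilon)\ge2^{-d-4}\varepsilon^{-2}.$$

*Theorem 4:* The following hold with no restriction on the order.

(a) There is an absolute constant $c>0$ such that $E_n(\varepsilon)=\Omega(\varepsilon^{-1-c})$ for every $n\ge3$.

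(b) There are numbers $\delta_n=O(\log\log n/\log n)$ such that $E_n(\varepsilon)=\Omega(\varepsilon^{-2+\delta_n})$ for every $n\ge3$.

Thus inhibition gives a polynomial saving exactly when there are at least three inputs, and the largest possible saving is quadratic. Example 2 shows that Theorem 3 fails without a bound on the order. Table I collects the exponents.

**TABLE I. Exponent of $1/\varepsilon$ in the Number of Synapses**

| Type of tree | $n=2$ | $n=3$ | $n\ge4$ |
|---|---|---|---|
| With inhibition | 1 | 1 | 1 |
| Excitatory, order $d$ (infimum over fixed $d$) | 1 | 2 | 2 |
| Excitatory, any order | 1 | in $(1,1.465)$ | in $(1,2]$, tending to 2 |

Two consequences concern problems outside classification.

*Corollary 1:* The bounds of Theorems 2–4 hold, up to constant factors, for min–max expressions in terms $x_i+w$ that approximate the mean $\mu=\sigma/n$ within $\varepsilon$ on $Q$.

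*Proof:* Such an expression has accuracy $2n\varepsilon$. Conversely, let $\tau$ be excitatory with accuracy $\varepsilon$, and put $\tau'(\mathbf x)=3\tau(\mathbf x/3)$. This is again an excitatory tree, so $\tau'(\mathbf x+s\mathbf 1)=\tau'(\mathbf x)+s$. Taking $s=-\mu\pm3\varepsilon/n$ gives $|\tau'-\mu|\le3\varepsilon/n$ on $Q$. ∎

*Corollary 2:* Fix $n\ge3$. A comparator network that merges $n$ sorted lists of length $N$ has depth at least

$$\max\{1+c,\,2-\delta_n\}\log_2N-O(1).$$

*Proof:* Let list $i$ consist of zeros and $z_i$ ones. The input wires carry the tests $[z_i\ge k]$, and the output wires carry the functions $[\sigma(\mathbf z)\ge t]$. In a network of depth $D$, each output unfolds into an excitatory formula of size at most $2^D$. Apply Theorem 4. ∎

By comparison, two lists can be merged in depth $\log_2N+O(1)$ [5].

## V. Construction of the Dendritic Trees

### A. Trees With Inhibition

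Inhibition lets a dendrite read an input modulo a period. The sign of the sum can then be found one scale at a time, as in a carry look-ahead adder.

*Proof of Theorem 1:* The lower bound is (1).

For $0<h\le n$, color the closed interval $[kh/n,(k+1)h/n]$ by $k\bmod 8n$. The statement that $x_i$ lies in an interval of a given color is a disjunction of $O(1/h)$ pairs of tests. A choice of one color per input confines $\sigma$ to a set $J+8h\mathbb Z$, where $J$ is an interval of length $h$.

Let $U(h,s)$ be the disjunction over those choices for which this set meets $[s,s+3h]$. It has order four and size $O(1/h)$. It fires if $\sigma\in[s,s+3h]$, and only if $\sigma\in[s-h,s+4h]+8h\mathbb Z$.

Put $h_k=n2^{-k-1}$, $A_k=U(h_k,0)$ and $B_k=U(h_k,h_k)$. Whenever $|\sigma|\le2h_k$,

$$\sigma\ge0\Rightarrow A_k\Rightarrow\sigma\ge-h_k,\qquad \sigma\ge h_k\Rightarrow B_k\Rightarrow\sigma\ge0 .$$

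Let $\ell$ be least with $h_\ell<\varepsilon$, and take the tree

$$(A_0\wedge\cdots\wedge A_\ell)\vee\bigvee_{k=0}^{\ell}(A_0\wedge\cdots\wedge A_{k-1}\wedge B_k).$$

Suppose $\sigma\ge0$. The term indexed by the first $k$ with $\sigma\ge h_k$ fires. If there is no such $k\le\ell$, the first term fires.

Suppose $\sigma<0$. By induction, if $A_0,\dots,A_{k-1}$ fire, then $\sigma\ge-2h_k$, and so $B_k$ is silent. Only the first term can fire, and it forces $\sigma\ge-h_\ell>-\varepsilon$.

The order is at most six, and the size is $\sum_{k\le\ell}\sum_{j\le k}O(2^j)=O(1/\varepsilon)$. ∎

### B. Excitatory Trees

An excitatory tree cannot read a residue. The following lemma shows that a rounded version of the whole sum can stand in for one.

Let $R$ be a multiple of $n$, and let $\mathbf b\in\{0,R/n,\dots,(n-1)R/n\}^n$. For $\mathbf z\in\mathbb Z^n$ write

$$z_i=b_i+Rq_i+u_i,\qquad 0\le u_i<R .$$

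For $S\subseteq\{1,\dots,n\}$, put

$$u_S=\sum_{i\in S}u_i,\qquad Z_S=\sum_{i\in S}z_i+\sum_{i\notin S}(b_i+Rq_i)=Z_\emptyset+u_S .$$

Each $Z_S$ is nondecreasing in $\mathbf z$. Given an integer $t$, let $t_{\mathbf b}$ be the greatest integer not exceeding $t$ that is congruent to $\sigma(\mathbf b)$ modulo $R$.

*Lemma 1:* For each $\mathbf b$, let $\Phi_{\mathbf b}$ be a formula in $\wedge$, $\vee$ and tests $[u_S\ge k]$ that computes $[\sigma(\mathbf u)\ge t-t_{\mathbf b}]$. Obtain $\Phi^*_{\mathbf b}$ by replacing each $[u_S\ge k]$ with $[Z_S\ge t_{\mathbf b}+k]$. Then

$$[\sigma(\mathbf z)\ge t]=\bigvee_{\mathbf b}\big([Z_\emptyset\ge t_{\mathbf b}]\wedge\Phi^*_{\mathbf b}\big).\tag{2}$$

If $h$ divides $R/n$ and $z_3,\dots,z_n\in h\mathbb Z$, it is enough that $\Phi_{\mathbf b}$ be correct for $u_3,\dots,u_n\in h\mathbb Z$.

*Proof:* We have $Z_\emptyset\equiv t_{\mathbf b}\pmod R$. If $Z_\emptyset=t_{\mathbf b}$, then $\Phi^*_{\mathbf b}=\Phi_{\mathbf b}(\mathbf u)=[\sigma(\mathbf z)\ge t]$. If $Z_\emptyset>t_{\mathbf b}$, then $\sigma(\mathbf z)\ge t_{\mathbf b}+R>t$. So the right side of (2) implies the left.

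The right side is nondecreasing. For the converse we may therefore lower $z_1$ until $\sigma(\mathbf z)=t$. Choose $\mathbf b$ so that every $u_i<R/n$. Then $t-R<Z_\emptyset\le t$, so $Z_\emptyset=t_{\mathbf b}$ and this term fires. ∎

The plan for Theorem 2 is to treat the first two inputs as one, which reduces $n$ by one. The other inputs are then rounded more and more coarsely, in small steps, until only a two-term sum remains.

*Proof of Theorem 2:* Let $K$ be a large integer. Define $e_n(\ell)$ as the infimum of the numbers $e$ with the following property. For every $A$, all $n$-term sums of range $AK^\ell$ have excitatory formulas of size $O(K^e)$ and order $O(1)$, with constants independent of $K$. We may round $K$ up to a multiple of $n$.

Disjunctive normal form gives $e_n(\ell)\le n\ell$, and the staircase gives $e_2(\ell)\le\ell$.

For $n\ge3$ and $1\le j\le\ell$, define $e'(\ell,j)$ in the same way for the *mixed sums*

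$$\Big[z_1+z_2+K^j\sum_{i\ge3}\big\lfloor(z_i-c_i)/K^j\big\rfloor\ge t\Big],\qquad \mathbf z\in\{0,\dots,AK^\ell\}^n,$$

where the $c_i$ and $t$ are arbitrary integers and $n$ divides $K$. We claim that

$$e_n(\ell)\le e_{n-1}(a)+\max\{e'(\ell,a),\,e_n(\ell-a)\}\qquad(1\le a\le\ell),\tag{3}$$

$$e'(\ell,j)\le1+\max\{e'(\ell,j+1),\,e_n(\ell-j)\}\qquad(1\le j<\ell),\tag{4}$$

$$e'(\ell,\ell)\le\ell.\tag{5}$$

For (3), use Lemma 1 with $R=K^a$. Let $\Phi_{\mathbf b}$ be a formula for the $(n-1)$-term sum of $u_{\{1,2\}},u_3,\dots,u_n$, which has range $2R$. A test on $Z_{\{1,2\}}$ is a mixed sum with $j=a$. A test on $Z_{\{i\}}$ or $Z_\emptyset$ becomes, after division by $R$ and rounding, an $n$-term sum of range $O(K^{\ell-a})$. There are only $n^n$ choices of $\mathbf b$, so (3) follows.

For (4), put $h=K^j$ and $R=Kh$. Apply Lemma 1 to the vector with entries $z_1$, $z_2$ and $h\lfloor(z_i-c_i)/h\rfloor$ for $i\ge3$. With $S=\{3,\dots,n\}$, take

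$$\Phi_{\mathbf b}=\bigvee_{k=0}^K[u_S\ge kh]\wedge[u_{\{1,2\}}\ge t-t_{\mathbf b}-kh].$$

This formula has $O(K)$ leaves. It is correct because $u_S$ is a multiple of $h$ and $t-t_{\mathbf b}<Kh$.

Since $h$ divides $b_i$, we have

$$\big\lfloor(h\lfloor(z_i-c_i)/h\rfloor-b_i)/R\big\rfloor=\big\lfloor(z_i-c_i-b_i)/R\big\rfloor .$$

Hence a test on $Z_{\{1,2\}}$ is a mixed sum with parameter $j+1$. Every term of $Z_S$ and of $Z_\emptyset$ is a multiple of $h$, so tests on these are $n$-term sums of range $O(K^{\ell-j})$. This proves (4).

For (5), each rounded term takes $O(1)$ values. Take a disjunction over lower bounds on these values, and use a staircase for $z_1+z_2$ in each case.

Combining (3)–(5) gives, for $\ell\ge a$,

$$e_n(\ell)\le e_{n-1}(a)+\max\Big\{2\ell,\ \max_{a\le j\le\ell}\big(j-a+1+e_n(\ell-j)\big)\Big\}.\tag{6}$$

Fix $a$ and put $\gamma=\max\{2,(e_{n-1}(a)+1)/a\}$. We show by induction on $\ell$ that $e_n(\ell)\le\gamma\ell+na$. This is trivial for $\ell<a$. For $\ell\ge a$, the first alternative in (6) contributes at most $na+2\ell$. The second contributes at most

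$$\gamma a+(j-a)+\gamma(\ell-j)+na\le\gamma\ell+na .$$

Letting $\ell\to\infty$ and then $a\to\infty$, we obtain

$$\limsup_{\ell\to\infty}\frac{e_n(\ell)}{\ell}\le\max\Big\{2,\ \limsup_{a\to\infty}\frac{e_{n-1}(a)}{a}\Big\}.$$

By induction on $n$, the left side is at most 2. Choose $\ell$ with $e_n(\ell)<(2+\delta)\ell$, and take $K$ proportional to $\varepsilon^{-1/\ell}$. ∎

## VI. Conclusion

Inhibition is useful to a morphological neuron even when the perceptron it imitates has only positive weights. It lets the dendrites read residues, and Lemma 1 shows how excitation can replace this ability at a cost that is at most essentially quadratic. That cost is necessary at bounded order for all $n\ge3$, and at unrestricted order in the limit of many inputs.

We have not determined the exponent of $E_n$ for any single $n\ge3$. The constant $c$ in Theorem 4(a) is very small, and we do not know whether the exponent equals 2 from some dimension on. The constants in the constructions grow quickly with $n$. Finally, the lower bounds concern trees, in which no intermediate value is shared. They do not apply to networks whose neurons feed several others.

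## Appendix

### A. Bounded Order

*Proof of Theorem 3:* We may take $n=3$. Put $N=\lfloor1/(2\varepsilon)\rfloor$ and restrict the inputs to

$$x_i=2\varepsilon\big(z_i-(N-\tfrac12)/3\big),\qquad\mathbf z\in\{0,\dots,N\}^3 .$$

On this grid the tree computes $[\sigma(\mathbf z)\ge N]$. This function has $(N+1)(N+2)/2\ge1/(8\varepsilon^2)$ minimal true points.

Suppose a nondecreasing function on the grid has $a$ minimal true points and $b$ maximal false points. Then $b\le2a+1$. This is known [15], and we recall the argument.

Start with the full planar grid, which has one maximal point. Process the minimal true points in order of increasing $z_3$, deleting the quadrant above the projection of each. Deleting the quadrant with corner $(s,t)$ creates at most two new maximal points, one with $z_1=s-1$ and one with $z_2=t-1$. Every maximal false point projects to a point that is maximal at some stage, and distinct ones have distinct projections. This proves $b\le2a+1$, and dually $a\le2b+1$.

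Put $\nu=1+\max\{a,b\}$. A synapse has $\nu\le2$. At a disjunction, $a$ is at most the sum of the children's values of $a$. Hence $\nu$ is at most twice the sum of their values of $\nu$. Conjunctions are dual. A tree of size $L$ and order $d$ therefore has $\nu\le2^{d+1}L$, and the theorem follows. ∎

### B. Cutting a Tree Into Limbs

From now on all formulas are excitatory, and all gates have two inputs.

A *limb* $\Gamma$ is a formula in which at most one leaf is an empty slot $\square$. Its size $|\Gamma|$ counts its synapses. Let $\Gamma^0$ and $\Gamma^1$ result from filling the slot with 0 and with 1; both equal $\Gamma$ if there is no slot. Then

$$\Gamma=\Gamma^0\vee(\square\wedge\Gamma^1).\tag{7}$$

The next lemma is a form of the usual separator argument for formulas [16].

*Lemma 2:* A limb of size $m\ge2$ can be assembled, by $\wedge$, $\vee$ and insertion into slots, from at most five limbs of size at most $m/2$. Each is used once, and their sizes add up to $m$.

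*Proof:* If there is no slot, take a lowest node with more than $m/2$ synapses below it. Use its two subtrees and the rest of the limb.

If there is a slot, take the lowest such node on the path from the root to the slot, and cut in the same way. Only the subtree off this path can be too large. It has no slot, so it can be cut again into three. Bare slots are discarded. ∎

Repeating the lemma gives a hierarchy of limbs, which we call *clusters*. Each cluster of size at least two has between two and five children.

For a formula of size $L>m$, call the maximal clusters of size at most $m$ its *pieces*. Clusters with sizes in $(2^km,2^{k+1}m]$ are disjoint. So at most $2L/m$ clusters are larger than $m$, and

$$\text{the number of pieces is at most }10L/m.\tag{8}$$

Let $B$ be a closed box, possibly degenerate. Write $\|\Gamma\|_B$ for the least size of a limb equivalent to $\Gamma$ on $B$. This quantity is subadditive under assembly.

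Say that $\Gamma$ *depends* on a coordinate on $B$ if $\Gamma^0$ or $\Gamma^1$ does. A nondecreasing formula that depends on a single coordinate is equivalent to one of its own tests. By (7), a limb that depends on at most one coordinate therefore has $\|\Gamma\|_B\le2$.

A pair of formulas $(f,g)$ *crosses* on $B$ if, on $B$, each is a nonconstant function of a single coordinate, and the two coordinates differ.

For every unordered pair of sibling clusters $\Gamma_1,\Gamma_2$ in the hierarchy of $\Gamma$, list the four pairs $(\Gamma_1^\alpha,\Gamma_2^\beta)$ with $\alpha,\beta\in\{0,1\}$. Call this list $\mathcal P(\Gamma)$, and let $\chi_B(\Gamma)$ be the number of its pairs that cross on $B$.

Let $D\ge\max\{1,\log_2|\Gamma|\}$. Each synapse lies in at most $D$ proper subclusters, and each cluster has at most four siblings. Hence

$$\sum_{(f,g)\in\mathcal P(\Gamma)}(|f|+|g|)\le16D|\Gamma|.\tag{9}$$

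*Lemma 3:* We have $\|\Gamma\|_B\le2+8D\chi_B(\Gamma)$. If $\Gamma$ depends on at least two coordinates on $B$, then $\|\Gamma\|_B\le10D\chi_B(\Gamma)$.

*Proof:* Starting from $\Gamma$, expand into its children every cluster that depends on at least two coordinates. If there are $T$ expansions, at most $1+4T$ clusters remain. Each costs at most two synapses.

An expanded cluster with no expanded child has two children that depend on single, different coordinates. It therefore supplies a crossing pair. Every expanded cluster lies on a chain ending in such a cluster, and a chain contains at most $D$ expanded clusters. So $T\le D\chi_B(\Gamma)$, which proves the first bound. Under the second hypothesis $T\ge1$, and hence $\chi_B(\Gamma)\ge1$. ∎

### C. Shrinkage in a Random Window

We use the following form of Khrapchenko's bound [13], [14]. Let $f$ be a Boolean formula with $L$ leaves, and let $s_f(v)$ be the number of bits of $v$ whose individual reversal changes $f(v)$. For uniformly random $v$,

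$$\mathbb E\,s_f^2\le L.\tag{10}$$

To recall the proof, let $M_f$ be the 0–1 matrix of neighboring pairs $(v,w)$ with $f(v)=1$ and $f(w)=0$. For a literal, $\|M_f\|=1$. Each row of $M_{g\vee h}$ is dominated by the same row of $M_g$ or of $M_h$, so $\|M_{g\vee h}\|^2\le\|M_g\|^2+\|M_h\|^2$. For conjunctions, use columns. Thus $\|M_f\|^2\le L$. Applying $M_f$ and its transpose to the indicator vectors of $f^{-1}(0)$ and $f^{-1}(1)$ gives (10).

For an integer $K\ge2$, let $\pi$ be the probability distribution

$$\pi(a)=\frac1{2K+1}\Big(\frac K{K+1}\Big)^{|a|},\qquad a\in\mathbb Z .$$

*Lemma 4:* Let $\mathbf x$ have independent coordinates with law $\pi$, and let $W=\mathbf x+[0,1]^n$. If $|\Gamma|\le K^2$, then

$$\mathbb E\|\Gamma\|_W\le2+10240D^4,\qquad D=2\log_2K .$$

*Proof:* Let $\mathbf y$ be an independent copy of $\mathbf x$. Of the two probabilities $\Pr(x_i\le a)$ and $\Pr(x_i>a)$, one is at least $1/2$ and the other is at least $K\pi(a)$. Hence

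$$\Pr\big([a,a+1]\text{ lies between }x_i\text{ and }y_i\big)\ge K\pi(a).\tag{11}$$

For $i\ne j$, let $B_{ij}$ be the rectangle in which coordinate $i$ runs between $x_i$ and $y_i$, coordinate $j$ runs between $x_j$ and $y_j$, and all other coordinates agree with $\mathbf x$.

Fix $(f,g)\in\mathcal P(\Gamma)$. We bound the probability that this pair crosses on $W$. We may assume that $f$ and $g$ are nonconstant. Put $h=f\wedge g$, so that $|h|\le|f|+|g|\le K^2$.

Fix $\{i,j\}$ and condition on the other coordinates of $\mathbf x$. In the resulting plane, *mark* the square $[a,a+1]\times[b,b+1]$ if $h$ has a minimal true point in $(a,a+1]\times(b,b+1]$. If $(f,g)$ crosses on $W$ in the coordinates $i,j$, then the square at $(x_i,x_j)$ is marked.

Let $\nu_{ij}$ be the number of marked squares contained in $B_{ij}$. Summing $\pi(a)\pi(b)$ over the marked squares and using (11) gives

$$\Pr\big((f,g)\text{ crosses on }W\text{ in }\{i,j\}\big)\le K^{-2}\,\mathbb E\,\nu_{ij}.\tag{12}$$

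Distinct minimal true points in the plane have distinct $i$th coordinates. If such a point comes from a marked square in $B_{ij}$, its $i$th coordinate must occur as a threshold in every formula for $h$ on $B_{ij}$. Thus $\nu_{ij}\le\|h\|_{B_{ij}}$. If $\nu_{ij}\ge1$, then $h$ depends on both coordinates on $B_{ij}$. In all cases, Lemma 3 gives

$$\nu_{ij}\le10D\chi_{B_{ij}}(h).\tag{13}$$

For a formula $f'$, let $s_{f'}$ count the indices $i$ for which replacing $x_i$ by $y_i$ changes $f'(\mathbf x)$. Given the unordered pairs $\{x_i,y_i\}$, the point $\mathbf x$ is chosen by $n$ independent fair bits, and every test is a literal or a constant. So (10) gives $\mathbb Es_{f'}^2\le|f'|$.

If a pair $(f',g')$ crosses on $B_{ij}$, then one of $i,j$ is counted by $s_{f'}$ and the other by $s_{g'}$. Using (9), we get

$$\mathbb E\sum_{\{i,j\}}\chi_{B_{ij}}(h)\le\sum_{(f',g')\in\mathcal P(h)}\mathbb E\,s_{f'}s_{g'}\le\sum_{(f',g')\in\mathcal P(h)}\frac{|f'|+|g'|}2\le8D|h| .$$

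Together with (12) and (13), this shows that $(f,g)$ crosses on $W$ with probability at most $80D^2(|f|+|g|)/K^2$. By (9) again, $\mathbb E\chi_W(\Gamma)\le1280D^3$. Lemma 3 completes the proof. ∎

*Proof of Theorem 4(b):* By (1) we may assume that $n$ is large. By dropping one input we may assume that it is even. Put

$$K=\lfloor(n-1)^{1/6}\rfloor,\quad m=K^2,\quad A=\lceil4(K+1)\ln K\rceil,\quad\lambda=2A+1 .$$

Under $\pi$,

$$\Pr(|a|>A)\le\big(K/(K+1)\big)^A\le m^{-2}.$$

Divide $[-1,1]$ into $\lambda$ equal intervals, indexed by $-A,\dots,A$. Choose a uniformly random perfect matching of the coordinates. For each matched pair, draw $a$ independently from $\pi$, and replace it by 0 if $|a|>A$. Assign the interval $a$ to one coordinate of the pair and the interval $-a$ to the other.

The product of the assigned intervals is a cube $W$ whose center satisfies $\sigma=0$. Restricting a tree of accuracy $\varepsilon$ to $W$ and rescaling therefore gives a tree of accuracy $\lambda\varepsilon$.

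Take an optimal excitatory tree, of size $L=E_n(\varepsilon)$. By (1), $L>m$ when $\varepsilon$ is small. Each of its pieces involves at most $m$ coordinates. Their intervals can be coupled with independent draws from $\pi$, except when two of these coordinates are matched or a draw is replaced. The exceptional event has probability at most

$$\frac{m^2}{2(n-1)}+\frac1m\le\frac2m ,$$

and on it we keep all the synapses of the piece, at most $m$ in number. By Lemma 4, after a change of scale, each piece has expected cost $O(\log^4K)$ on $W$.

By (8), there is an absolute constant $C$ such that

$$E_n(\lambda\varepsilon)\le\frac{C\log^4K}{K^2}\,E_n(\varepsilon)$$

for all sufficiently small $\varepsilon$. Iteration gives $E_n(\varepsilon)=\Omega(\varepsilon^{-\alpha})$, where

$$\alpha=\frac{\log\big(K^2/(C\log^4K)\big)}{\log\lambda}=2-O\Big(\frac{\log\log n}{\log n}\Big).\qquad∎$$

### D. Three Inputs

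With three inputs, a piece may involve every coordinate, so we need a different argument. Let $H$ be the plane $\sigma=0$. Call a synapse $[x_i\ge t]$ *central* if $|t|\le1/5$. Put $m=200$ and $r=10^{-m-2}$.

*Lemma 5:* Let $\Gamma$ be a limb of size at most $m$ with at least three central synapses. There are a synapse $u=[x_i\ge t]$ of $\Gamma$ and a point $P\in H\cap[-\frac12,\frac12]^3$ with $P_i=t$ that have the following property. On $P+[-r,r]^3$, $\Gamma$ is equivalent to a limb built from its other synapses, each used at most once.

*Proof:* *Case 1. All central synapses test one coordinate,* say $x_1$. On $\mathbb R\times[-\frac15,\frac15]^2$, the limb depends only on $x_1$. By (7), two of its synapses suffice there. Let $u=[x_1\ge t]$ be an unused central synapse, and take $P=(t,-t/2,-t/2)$.

*Case 2. Two central synapses $u_1,u_2$ test different coordinates.* Their threshold planes meet $H$ in a common point $P^0\in[-\frac25,\frac25]^3$. Assign to each synapse $[x_i\ge t]$ the distance $|t-P_i^0|$. One of the $m+1$ intervals $(\rho,10\rho]$, with $\rho=10^{-2},\dots,10^{-m-2}$, contains none of these distances. Fix this $\rho$.

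Call a synapse *near* if its distance is at most $\rho$. On $P^0+[-10\rho,10\rho]^3$, all other synapses are constant. Substitute their values and simplify. We now choose a near synapse $u$.

- If a near synapse disappears in the simplification, let $u$ be that synapse.
- Otherwise, if two sibling synapses test the same coordinate, let $u$ be one that is redundant.
- Otherwise, there are near synapses $u,v$ on different coordinates such that $u$ lies below the gate to which $v$ is attached. Indeed, either two synapses are siblings, or the limb is a single path of gates ending in the slot. In the latter case, $u_1,u_2$ will do in some order.

Say that $u=[x_1\ge t]$ and that $v$, if defined, tests $x_2$. Take

$$P_1=t,\qquad P_2=P_2^0\pm3\rho,\qquad P_3=-P_1-P_2 .$$

The cube $P+[-\rho,\rho]^3$ lies within distance $5\rho$ of $P^0$ in each coordinate, and $P\in[-\frac12,\frac12]^3$. In the first two situations, $u$ is already dispensable on this cube. In the third, choose the sign so that $v$ is identically 1 on the cube if its gate is $\vee$, and identically 0 if its gate is $\wedge$. That gate is then constant, and $u$ can be removed. ∎

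*Proof of Theorem 4(a):* It suffices to treat $n=3$. Let $v_1,v_2,v_3$ be unit vectors in $\mathbb R^3$ with sum zero, and let $\xi$ be uniform on the unit sphere. For $0<p\le r/4$, put

$$y_i=(1-p)\langle\xi,v_i\rangle,\qquad W=\mathbf y+[-p,p]^3\subseteq Q .$$

This is the disc distribution of the Colonel Blotto game [17]. The point $\mathbf y$ lies in $H$. By Archimedes' theorem, each $y_i$ is uniform on $[-1+p,1-p]$. The density of $\mathbf y$ is bounded below by an absolute constant on the disc in $H$ given by $\|\mathbf y\|^2\le\frac32(1-p)^2$. This disc contains $H\cap[-\frac12,\frac12]^3$ with a fixed margin.

Take an excitatory tree of accuracy $\varepsilon$ with $L>m$ synapses, of which $M$ are not central. Restricting it to $W$ and rescaling gives a tree of accuracy $\varepsilon/p$.

Call a synapse *hit* if it is nonconstant on $W$. This has probability at most $p'=p/(1-p)$. A synapse is hit and is noncentral after rescaling with probability at most $0.8p'$.

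Call a piece *rich* if it has at least three central synapses. By (8), the other pieces contain at most $L/10$ central synapses in all. So there are at least $(0.9L-M)/m$ rich pieces.

For each rich piece, take $u=[x_i\ge t]$ and $P$ from Lemma 5. Consider the event that $|y_i-t|<p$ and that $\mathbf y$ is within $r/2$ of $P$ in every coordinate. It has probability at least $c_0p$, where $c_0\in(0,1]$ does not depend on $p$. On this event $u$ is hit, but it can be removed because $W\subseteq P+[-r,r]^3$.

Make these removals, and delete all synapses that are not hit. With $\kappa=c_0/m$, the counts $L'$ and $M'$ for the new tree satisfy

$$\mathbb EL'\le p'L-\kappa p(0.9L-M),\qquad\mathbb EM'\le0.8p'L .$$

Put $\Psi=L+1.1\kappa M$, and define $\Psi'$ in the same way from $L'$ and $M'$. Then

$$\mathbb E\Psi'\le p\Big[\Big(\frac{1+0.88\kappa}{1-p}-0.9\kappa\Big)L+\kappa M\Big].$$

Fix $p$ so small that the coefficient of $L$ in the bracket is at most $\theta=1-0.01\kappa$. Since $1.1\theta\ge1$, we get $\mathbb E\Psi'\le\theta p\Psi$.

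Let $\Psi^*(\varepsilon)$ be the least value of $\Psi$ among excitatory trees of accuracy $\varepsilon$. By (1), the condition $L>m$ is automatic for small $\varepsilon$. For such $\varepsilon$ we have shown that

$$\Psi^*(\varepsilon/p)\le\theta p\,\Psi^*(\varepsilon).$$

Since $E_3\le\Psi^*\le3E_3$, iteration gives $E_3(\varepsilon)=\Omega(\varepsilon^{-1-c})$ with $c=\log\theta/\log p>0$. ∎
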